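# Minimax error bounds for sparse concordance-assisted learning with arbitrary integrable weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. (2018) estimate a sparse treatment rule by minimizing a weighted pairwise hinge loss with a lasso penalty. For $n$ patients, $p$ covariates, $q$ active coefficients and sub-exponential weights, they obtain an $L_2$ error of order $q^2\sqrt{(\log p)^3/n}$. We find the exact order of this error. For every weight distribution $F$ with a finite mean, the same estimator attains the rate $\sqrt q\,\Gamma_F(\log(ep/q)/n)$, where $\Gamma_F$ is an explicit truncated moment of $F$. For each such $F$ we prove a matching minimax lower bound. The rate is $\sqrt{q\log(ep/q)/n}$ precisely when $F$ has finite variance. It can be attained without knowing $F$, but no estimator adapts to both $F$ and $q$. We also verify the required curvature condition, with dimension-free constants, for a class of models with log-concave covariates.

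**Keywords:** concordance-assisted learning, optimal treatment regime, heavy tails, minimax rate, U-process.

## 1. Introduction

Patients with the same diagnosis often respond differently to the same therapy. An individualized treatment regime uses baseline covariates to choose among therapies. Modern studies may record more covariates than patients, while only a few covariates matter for the choice. It is then important to know how accurately a sparse rule can be learned.

One group of methods models the outcome or the treatment contrast (Murphy (2003), Qian and Murphy (2011)). Another optimizes an inverse probability weighted criterion (Zhang et al. (2012), Zhao et al. (2012)). Fan et al. (2017) introduced concordance-assisted learning, which ranks patients by their gain from treatment. Liang et al. (2018) gave it a convex, penalized form called sparse concordance-assisted learning (SCAL). Their Theorem 4 bounds the coefficient error by $O_p(q^2\sqrt{(\log p)^3/n})$. Fan (2023) smoothed the concordance function instead, and obtained the rate $(q^2\log p/n)^{1/4}$ for that different estimator.

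Sharper bounds are known for losses with a fixed Lipschitz constant. Peng et al. (2016) obtained $\sqrt{q\log p/n}$ for the $L_1$ support vector machine. Alquier et al. (2019) and Dedieu (2019) reached $\sqrt{q\log(ep/q)/n}$, the least squares rate of Bellec et al. (2018). Rejchel (2017) proved lasso oracle inequalities of order $q\log p/n$ for pairwise losses under a quadratic margin condition. His is the closest analysis to SCAL with bounded weights.

The SCAL weights, however, are outcomes divided by propensity scores. They are unbounded, and their variance can be infinite under weak overlap (Khan and Tamer (2010)). In linear regression with $a\in(1,2]$ error moments, Sun et al. (2020) obtained the rate $\sqrt q(\log p/n)^{1-1/a}$ with a tuned Huber loss. Their lower bound is a worst case over a moment class, and holds with probability polynomially small in $p$. The recent regression results of Li and Neykov (2026) and Tajdini et al. (2026) also concern moment classes. Dang et al. (2023) studied distribution-by-distribution optimality for a univariate mean.

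In this paper we determine the minimax rate of the SCAL problem separately for every integrable weight distribution, and show that unmodified SCAL attains it. Under the tail condition of Liang et al. (2018), our bound is smaller than theirs by a factor $q^{3/2}\log p$. In general we need neither that condition, nor their upper restricted eigenvalue condition, nor their restriction on $q$. The upper bound combines truncation with standard empirical process tools. Most of the work lies in the lower bound, where the weight distribution is prescribed and the minimizer of the hinge risk has no closed form.

Section 2 describes the estimator and defines $\Gamma_F$. Section 3 gives the error bound and Section 4 the lower bounds. Section 5 evaluates the rate for common tails. All proofs are in the appendices.

## 2. Method

We first fix notation and recall SCAL. We then define the quantity that governs its error.

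### 2.1 Notation

We observe independent copies $(X_i,A_i,Y_i)$, $i=1,\dots,n$, of covariates $X\in\mathbb R^p$, a treatment $A\in\{0,1\}$ and an outcome $Y$, where $n,p\ge2$. Let $\pi(X)=P(A=1\mid X)\in(0,1)$ and let $\nu$ be a fixed function. The weight of patient $i$ is
$$w_i=\frac{\{Y_i-\nu(X_i)\}\{A_i-\pi(X_i)\}}{\pi(X_i)\{1-\pi(X_i)\}} .$$
Its conditional mean is the contrast $D(X_i)$, where $D(X)=E(Y\mid A=1,X)-E(Y\mid A=0,X)$. With potential outcomes $Y^*(0),Y^*(1)$ and no unmeasured confounding,
$$E|w|=E|Y^*(1)-\nu(X)|+E|Y^*(0)-\nu(X)|.$$
Integrability of $w$ therefore requires no bound on the propensity score.

Write $F$ for the law of $w$, and put
$$Z=X_1-X_2,\qquad \omega=(w_1-w_2)_+,\qquad G=E\omega .$$

### 2.2 Sparse concordance-assisted learning overview

For a vector of weights $v\in\mathbb R^n$, let
$$L_n(\beta;v)=\frac1{n(n-1)}\sum_{i\ne j}(v_i-v_j)_+\,[1-(X_i-X_j)^T\beta]_+ .$$
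Let $\hat\beta(\lambda;v)$ be any minimizer of $L_n(\beta;v)+\lambda\|\beta\|_1$. SCAL is the case $v=w=(w_1,\dots,w_n)$, up to a factor 2 in the normalization of $\lambda$. Other choices of $v$ cover clipped or estimated weights. As in Liang et al. (2018), the target is a minimizer $\beta^*$ of
$$L(\beta)=E\{\omega\,(1-Z^T\beta)_+\}.$$

### 2.3 Tail modulus of the weights

Suppose $F$ is integrable and not a point mass. Let $\mu_F$ be its smallest median, $\tilde w=w-\mu_F$ and $\psi(x)=\min(|x|,x^2)$. The map $\tau\mapsto E\psi(\tilde w/\tau)$ decreases continuously and strictly from $\infty$ to $0$. For $t>0$, define $\tau_F(t)$ and $\Gamma_F(t)$ by
$$E\,\psi\{\tilde w/\tau_F(t)\}=t,\qquad \Gamma_F(t)=t\,\tau_F(t).$$
Apart from the centering, $\tau_F(1/m)$ is the $K$-function with which Klass (1980) approximates the mean absolute value of a sum of $m$ variables. One may thus think of $\Gamma_F(1/m)$ as the error of an average of $m$ weights.

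With $\tau=\tau_F(t)$, the definition gives
$$\Gamma_F(t)=E\min(|\tilde w|,\tilde w^2/\tau),\qquad \Gamma_F(t)^2/t=E\min(\tau|\tilde w|,\tilde w^2).\tag{1}$$
Hence, as $t\downarrow0$, $\Gamma_F(t)$ decreases to $0$ and $\Gamma_F(t)/\sqrt t$ increases to $(E\tilde w^2)^{1/2}\le\infty$. Moreover,
$$\tfrac12G\min(1,\sqrt t)\le\Gamma_F(t)\le(E|\tilde w|^a)^{1/a}\,t^{1-1/a},\qquad 1\le a\le2.\tag{2}$$
The right inequality follows from $\psi(x)\le|x|^a$. The left one follows from $|x|\le\psi(x)+\sqrt{\psi(x)}$, which gives $G\le E|\tilde w|\le\tau(t+\sqrt t)$.

## 3. Error bound for order-2 U statistics with integrable weights

Fix $c>1$ and integers $1\le k\le q\le p$. Put $\bar c=(c-1)/(c+1)$ and $N(h)=\max(\|h\|_1,\sqrt k\|h\|_2)$. We use three conditions.

**(C1)** $\|X\|_\infty\le M_0$ almost surely.

**(C2)** $E|w|<\infty$, and $w$ is not almost surely constant.

**(C3)** $L$ has a minimizer $\beta^*$ supported on a set $T$ with $|T|\le q$. There are $\kappa,\rho>0$ such that
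$$L(\beta^*+h)-L(\beta^*)\ge\kappa\|h\|_2^2\tag{3}$$
whenever $\|h\|_2\le\rho$ and $h$ lies in the cone $\mathcal C=\{h:\|h_{T^c}\|_1\le\|h_T\|_1+N(h)/c\}$.

Condition (C1) is the boundedness part of (A1) in Liang et al. (2018), and it allows discrete covariates. The moment in (C2) is needed for $L(0)$ to be finite.

For $k=1$, $\mathcal C$ is their cone $\{\|h_T\|_1\ge\bar c\|h_{T^c}\|_1\}$. They obtain (3) on it from their Hessian condition (A5) by neglecting a Taylor remainder. When $p$ grows, that step is an assumption about the radius $\rho$. We state it explicitly, as Dedieu (2019) does, and verify it in Proposition 6. Taking $k=q$ enlarges the cone and improves $\log p$ to $\log(ep/q)$.

Fix $\delta\in(0,1)$ and set
$$t=\frac1n\log\frac{ep}{k\delta}.$$
Let $\mu\in\mathbb R$ and $\tau>0$ be any numbers with
$$E\,\psi\{(w-\mu)/\tau\}\le t.\tag{4}$$
The main choice is $(\mu,\tau)=(\mu_F,\tau_F(t))$, for which $t\tau=\Gamma_F(t)$. Let $\bar w_i$ be $w_i$ clipped to $[\mu-\tau,\mu+\tau]$, and put
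$$\bar L(\beta)=EL_n(\beta;\bar w),\qquad \mathcal E(v)=\|v-\bar w\|_1/n,\qquad R(\lambda)=\frac{2\lambda\sqrt q}{\bar c\,\kappa}.$$
The following three lemmas assume (C1)–(C3) and (4).

**Lemma 1:** *For $v,v'\in\mathbb R^n$, the function $L_n(\cdot\,;v)-L_n(\cdot\,;v')$ is Lipschitz for $\|\cdot\|_1$ with constant $2M_0\|v-v'\|_1/n$. The function $L-\bar L$ is Lipschitz for $\|\cdot\|_1$ with constant $2M_0t\tau$.*

**Lemma 2:** *For $r>0$ let*
$$W_r=\frac1r\sup_{N(h)\le r}\big|L_n(\beta^*+h;\bar w)-L_n(\beta^*;\bar w)-\bar L(\beta^*+h)+\bar L(\beta^*)\big|.$$
*Then $P(W_r>120\,xM_0t\tau)\le2\delta/(5x^2)$ for every $x\ge1$.*

Lemma 1 handles the large weights and Lemma 2 the moderate ones. Neither restricts the dependence among the covariates.

**Lemma 3:** *Let $\Delta_n(h)=L_n(\beta^*+h;v)-L_n(\beta^*;v)$. If $\Delta_n(h)\ge-\lambda N(h)/c$ for all $h$, then $\hat\beta(\lambda;v)-\beta^*\in\mathcal C$. Every $h\in\mathcal C$ satisfies $N(h)\le\frac{2c}{c-1}\sqrt q\,\|h\|_2$.*

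**Theorem 4:** *Suppose (C1)–(C3) and (4) hold. With probability at least $1-\delta$, simultaneously for all $v\in\mathbb R^n$ and all $\lambda$ with*
$$\lambda\ge4cM_0\{60\,t\tau+\mathcal E(v)\}\quad\text{and}\quad R(\lambda)\le\rho,$$
*every minimizer satisfies*
$$\|\hat\beta(\lambda;v)-\beta^*\|_2\le R(\lambda),\qquad\|\hat\beta(\lambda;v)-\beta^*\|_1\le\tfrac{2c}{c-1}\sqrt q\,R(\lambda).$$

Both $v$ and $\lambda$ may depend on the data. If $v$ is built from estimates of $\pi$ and $\nu$, the required penalty grows by at most $4cM_0\|v-w\|_1/n$, and no sample splitting is needed.

The penalty can also be chosen by the method of Lepski (1991). For $j\ge0$, let $\hat\beta^{(j)}$ be SCAL with the penalty for which $R(\lambda)=2^{-j}\rho$. At the first $j\ge1$ with $\|\hat\beta^{(j)}-\hat\beta^{(j-1)}\|_2>3\cdot2^{-j}\rho$, stop and return $\check\beta=\hat\beta^{(j-1)}$. If there is no such $j$, return the limit of the sequence. This rule uses $c,q,\kappa,\rho$, but not $F$, $M_0$ or $\delta$.

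**Corollary 5:** *Suppose (C1)–(C3) hold. In each part assume that $R(\lambda)\le\rho$.*

*(a) Let $\lambda=4cM_0(60+1/\delta)\Gamma_F(t)$. With probability at least $1-2\delta$,*
$$\|\hat\beta(\lambda;w)-\beta^*\|_2\le R(\lambda)\quad\text{and}\quad\|\check\beta-\beta^*\|_2\le8R(\lambda).$$

*(b) Let $\lambda=240cM_0\Gamma_F(t)$ and clip the weights at $\mu_F\pm\tau_F(t)$. Then $\|\hat\beta(\lambda;\bar w)-\beta^*\|_2\le R(\lambda)$ with probability at least $1-\delta$.*

*(c) Suppose $P(|w|>x)\le e^{-x/M_3}$ for all $x>0$, as in (A7) of Liang et al. (2018), and $t\le1$. Let $\lambda=356cM_0M_3\sqrt t$. Then $\|\hat\beta(\lambda;w)-\beta^*\|_2\le R(\lambda)$ with probability at least $1-2\delta$.*

Part (c) with $k=1$ is directly comparable with Theorem 4 of Liang et al. (2018). For $\delta$ a fixed negative power of $p$, it replaces $q^2\sqrt{(\log p)^3/n}$ by $\sqrt{q\log p/n}$. For $\delta=p^{-Cq}$, the confidence level they state, it gives $q\sqrt{\log p/n}$.

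For $k=q$, the monotonicity of $\Gamma_F(t)/\sqrt t$ gives $\Gamma_F(t)\le\sqrt{\log(e/\delta)}\,\Gamma_F(\log(ep/q)/n)$. At any fixed confidence level, part (a) therefore says that unmodified SCAL satisfies
$$\|\hat\beta-\beta^*\|_2\lesssim\frac{M_0}{\kappa}\sqrt q\;\Gamma_F\Big(\frac{\log(ep/q)}n\Big).\tag{5}$$

It remains to show that $\kappa$ and $\rho$ need not deteriorate with the dimension. Koo et al. (2008) proved positivity of the hinge Hessian in fixed dimension. The next result is uniform in $p$.

**Proposition 6:** *Assume (C1) and (C2), and put $\Omega(Z)=E(\omega\mid Z)/G$. Suppose that for some $K\ge1$:*

1. *$X$ has a log-concave density, and the eigenvalues of $\operatorname{Cov}(X)$ lie in $[1/K,K]$;*
2. *$\|\operatorname{Cov}(X,D(X))\|_2\ge G/K$;*
3. *$E\,\Omega(Z)^2\le K$, and $\Omega\ge e^{-\varphi}$ for a convex $\varphi\ge0$ with $E\varphi(Z)\le K$.*

*Then $L$ has a unique minimizer, and (3) holds for all $\|h\|_2\le c_K$ with $\kappa=c_KG$. Here $c_K>0$ depends only on $K$.*

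For example, take a randomized trial with $\pi=1/2$, $\nu=0$ and $Y=f_0(X)+AD(X)+e$. Let $|f_0|,|D|\le b_0$, and let $e$ be independent noise with a fixed mean-zero law of unbounded support. Restricting to $A_1=A_2=0$ for the lower bound, we get
$$0<\tfrac12E(e_2-e_1-2b_0)_+\le E(\omega\mid Z)\le8b_0+4E|e|.$$
So the third requirement holds with constant $\varphi$, even if $e$ has infinite variance.

## 4. Lower bounds

Let $c_0$ be the universal constant of Lemma C.1. Let $\mathcal P(F,q)$ be the set of randomized trials, with $\pi=1/2$ and $\nu=0$, in which:

- the weight $w$ has law exactly $F$;
- $X$ has a continuous density supported on $[-1,1]^p$, and $I/6\preceq\operatorname{Cov}(X)\preceq I/4$;
- $\|\beta^*\|_0\le q$, and (3) holds for all $\|h\|_2\le c_0$ with $\kappa=c_0G$.

These laws satisfy (C1)–(C3) for every $c$ and $k$. On this class the right side of (5) is a constant multiple of
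$$\Psi_n(F,q)=\frac{\sqrt q}{G}\,\Gamma_F\Big(\frac{\log(ep/q)}n\Big).$$

### 4.1 Known weight distribution

**Theorem 7:** *There is a universal $c_1>0$ such that for every integrable $F$ that is not a point mass, every $n\ge2$, every $p\ge257$ and every $2\le q\le p$,*
$$\inf_{\tilde\beta}\ \sup_{P\in\mathcal P(F,q)}P\Big(\|\tilde\beta-\beta^*\|_2\ge c_1\min\{1,\Psi_n(F,q)\}\Big)\ge\frac12 .$$
*The infimum is over all estimators, including those that know $F$ and $q$.*

Together with Corollary 5(a), this shows that $\Psi_n(F,q)$ is the minimax rate whenever it is below a universal constant. The constants in both bounds are independent of $F$. In particular, uniformly consistent estimation on $\mathcal P(F,q)$ is possible if and only if $\Psi_n(F,q)\to0$.

### 4.2 Unknown weight distribution and unknown sparsity

The estimator $\check\beta$ uses $q$ but not $F$. The penalty in Corollary 5(a) with $k=1$ uses $F$ but not $q$, and is rate optimal when $\log(ep/q)\asymp\log p$. One cannot do without both.

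**Proposition 8:** *There is a universal $c_2>0$ with the following property. For every $p\ge257$ and all sufficiently large $n$, there are distributions $F_1,F_2$ such that, with $q_1=p$ and $q_2=2$,*
$$\inf_{\tilde\beta}\ \max_{i=1,2}\ \sup_{P\in\mathcal P(F_i,q_i)}P\Big(\|\tilde\beta-\beta^*\|_2\ge c_2\sqrt p\;\Psi_n(F_i,q_i)\Big)\ge\frac13 .$$

The proof hides part of the mean of $w$ in an atom too rare to be observed, a device going back to Bahadur and Savage (1956). Here the atom cancels all but one of the coefficients.

## 5. Application to common weight distributions

Fix $F$ and let $t_n=\log(ep/q)/n\to0$. By (1), $\tau=\tau_F(t)$ solves
$$t\tau=\int_0^\tau\frac{2x}\tau P(|\tilde w|>x)\,dx+\int_\tau^\infty P(|\tilde w|>x)\,dx .$$
Solving this equation gives Table 1. In each row SCAL attains the rate by Corollary 5, and Theorem 7 shows that it cannot be improved.

| Weight distribution | Minimax rate |
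|---|---|
| finite variance | $\sqrt{q\,t_n}$ |
| $P(\lvert w\rvert>x)\asymp x^{-2}$ | $\sqrt{q\,t_n\log(1/t_n)}$ |
| $P(\lvert w\rvert>x)\asymp x^{-a}$, $1<a<2$ | $\sqrt q\;t_n^{1-1/a}$ |
| $P(\lvert w\rvert>x)\asymp x^{-1}(\log x)^{-1-a}$, $a>0$ | $\sqrt q\;\{\log(1/t_n)\}^{-a}$ |

Table 1: Minimax $L_2$ error, with tail conditions as $x\to\infty$.

Since $\Gamma_F(t)/\sqrt t\to(E\tilde w^2)^{1/2}$, finite variance is necessary as well as sufficient for the rate in the first row. In that row consistency requires only $q\log(ep/q)=o(n)$. The bound of Liang et al. (2018) tends to zero only if $q^4(\log p)^3=o(n)$.

## 6. Conclusion

With bounded covariates and local quadratic growth of the risk, SCAL is minimax rate optimal for every integrable weight distribution. Clipping improves the dependence of our bound on the confidence level, but it is not needed for the rate.

The upper and lower bounds match in $n$, $p$, $q$ and $F$. We do not claim optimal dependence on $M_0$, $\kappa/G$ or $\delta$. As in Liang et al. (2018), the target is the minimizer of the hinge risk. Whether it points in the direction of the optimal treatment rule is a separate question.

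## Appendix A.

This appendix proves the upper bounds. The reduction of a pairwise lasso problem to independent pairs follows Rejchel (2017). The localization by convexity follows van de Geer (2008).

**Proof of Lemma 1:** Each hinge term is $2M_0$-Lipschitz for $\|\cdot\|_1$. For a pair $\{i,j\}$ put $x=v_i-v_j$ and $x'=v_i'-v_j'$. The coefficients of its two hinge terms change in total by
$$|x_+-x'_+|+|(-x)_+-(-x')_+|=|x-x'|\le|v_i-v_i'|+|v_j-v_j'|.$$
Summing over pairs gives $(n-1)\|v-v'\|_1$, which proves the first claim. For the second, set $v=w$ and $v'=\bar w$ and take expectations. Since $(|x|-1)_+\le\psi(x)$, (4) gives
$$E\,\mathcal E(w)=E|w_1-\bar w_1|\le t\tau.\tag{6}$$
∎

**Proof of Lemma 2:** Let $n'=\lfloor n/2\rfloor\in[n/3,n/2]$ and $\ell=nt\ge1$. For $i\le n'$ put $\bar\omega_i=(\bar w_{2i-1}-\bar w_{2i})_+$ and $Z_i=X_{2i-1}-X_{2i}$. Then $\bar\omega_i\le2\tau$, and $E\bar\omega_i^2=\operatorname{Var}(\bar w_1)\le t\tau^2$ by (4). With independent random signs $\sigma_i$, define
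$$\xi=\frac1{4M_0\tau}\sum_{i\le n'}\sigma_i\bar\omega_iZ_i,\qquad N^*(\xi)=\sup_{N(h)\le1}\xi^Th,\qquad b=\frac{16M_0\tau}{n'}.$$

Let $\Phi\ge0$ be convex and nondecreasing. We bound $E\Phi(W_r)$ in three standard steps.

First, a U-statistic is the average, over permutations of the sample, of means over $n'$ disjoint pairs (Hoeffding (1963)). By Jensen's inequality we may replace it by one such mean. Second, symmetrization introduces the signs at the cost of a factor 2 inside $\Phi$. Third, the contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12) states that
$$E\Phi\Big(\tfrac12\sup_{a\in\mathcal A}\Big|\sum_i\sigma_i\varphi_i(a_i)\Big|\Big)\le E\Phi\Big(\sup_{a\in\mathcal A}\Big|\sum_i\sigma_ia_i\Big|\Big)$$
for bounded $\mathcal A$ and 1-Lipschitz $\varphi_i$ with $\varphi_i(0)=0$. We apply it conditionally on the data, with $a_i=\bar\omega_iZ_i^Th$ and $\varphi_i(a)=(s_i-a)_+-(s_i)_+$, where $s_i=\bar\omega_i(1-Z_i^T\beta^*)$. The three steps give
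$$E\Phi(W_r)\le E\Phi\{bN^*(\xi)\}.$$

Each $\xi_j$ is a sum of $n'$ independent symmetric variables in $[-1,1]$, each of variance at most $t/4$. Since $\cosh z\le1+z^2$ on $[-1,1]$, we have $Ee^{|\xi_j|}\le2e^{\ell/8}$.

Put $y=9\ell/8$. If $N(h)\le1$, then $\|h\|_1\le1$ and $\|h\|_2\le k^{-1/2}$. Therefore
$$N^*(\xi)\le y+\Big\{k^{-1}\sum_j(|\xi_j|-y)_+^2\Big\}^{1/2}.$$
Choose $\Phi(z)=(z/b-y)_+^2$ and use $z_+^2\le e^z$. This gives
$$E(W_r/b-y)_+^2\le2pk^{-1}e^{-\ell}=2\delta/e.$$
Finally, $120xM_0t\tau/b-y\ge\frac52x\ell-\frac98\ell\ge\frac{11}8x$. Markov's inequality completes the proof, because $(2/e)(8/11)^2<2/5$. ∎

**Proof of Lemma 3:** Let $h=s\{\hat\beta(\lambda;v)-\beta^*\}$ with $s\in[0,1]$. By convexity, the penalized objective at $\beta^*+h$ is at most its value at $\beta^*$. Hence
$$\Delta_n(h)\le\lambda(\|h_T\|_1-\|h_{T^c}\|_1).\tag{7}$$
Combined with the hypothesis, this gives $h\in\mathcal C$.

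For any $h\in\mathcal C$ we have $\|h\|_1\le2\sqrt q\|h\|_2+N(h)/c$. The same bound holds for $\sqrt k\|h\|_2$, since $k\le q$. It therefore holds for $N(h)$, and rearranging gives the second claim. ∎

**Proof of Theorem 4:** For $j\ge0$ define the deterministic numbers
$$\lambda_j=2^j\cdot240cM_0t\tau,\qquad R_j=R(\lambda_j),\qquad r_j=\tfrac{2c}{c-1}\sqrt q\,R_j.$$
Consider the event on which
$$\liminf_{i\to\infty}W_{1/i}\le\frac{\lambda_0}{2c}\qquad\text{and}\qquad W_{r_j}\le\frac{\lambda_j}{2c}\ \text{ for all }j\ge0.$$
By Lemma 2 and Fatou's lemma, it fails with probability at most $\frac25\delta(1+\sum_{j\ge0}4^{-j})<\delta$. We work on this event and take $v,\lambda$ as in the theorem.

We have $\lambda\ge\lambda_0$ and $2M_0\{t\tau+\mathcal E(v)\}\le\lambda/(2c)$. By Lemma 1,
$$\Delta_n(h)\ge L(\beta^*+h)-L(\beta^*)-r\{W_r+\lambda/(2c)\}\qquad\text{whenever }N(h)\le r.\tag{8}$$
Fix $h\ne0$, and for large $i$ let $s=1/\{iN(h)\}\le1$. Convexity, (8) and the minimality of $\beta^*$ give
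$$\Delta_n(h)\ge\Delta_n(sh)/s\ge-N(h)\{W_{1/i}+\lambda/(2c)\}.$$
Letting $i\to\infty$ along a suitable subsequence yields $\Delta_n(h)\ge-\lambda N(h)/c$. By Lemma 3, $\hat h=\hat\beta(\lambda;v)-\beta^*$ lies in $\mathcal C$.

Choose $j$ with $\lambda_j\le\lambda<2\lambda_j$, so that $R_j\le R(\lambda)\le\rho$. Suppose $\|\hat h\|_2\ge R_j$, and put $h=R_j\hat h/\|\hat h\|_2$. Then $h\in\mathcal C$ and $N(h)\le r_j$. By (3), (8) and (7),
$$\kappa R_j^2\le\Delta_n(h)+\frac{\lambda r_j}c\le\lambda\sqrt qR_j\Big(1+\frac2{c-1}\Big)<\frac{2\lambda_j\sqrt qR_j}{\bar c}=\kappa R_j^2.$$
This is a contradiction, so $\|\hat h\|_2<R_j\le R(\lambda)$. The $L_1$ bound follows from Lemma 3. ∎

**Proof of Corollary 5:** For (a) and (b), take $(\mu,\tau)=(\mu_F,\tau_F(t))$. Part (b) holds because $\mathcal E(\bar w)=0$.

For (a), Markov's inequality and (6) give $\mathcal E(w)\le\Gamma_F(t)/\delta$ with probability at least $1-\delta$. Theorem 4 then applies to the stated $\lambda$, and to all larger penalties with $R\le\rho$. Let $j^*$ be the largest $j$ with $2^{-j}\rho\ge R(\lambda)$. For $j\le j^*$ we have $\|\hat\beta^{(j)}-\beta^*\|_2\le2^{-j}\rho$, so the rule does not stop at any $j\le j^*$. Hence
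$$\|\check\beta-\beta^*\|_2\le2^{-j^*}\rho+\sum_{j>j^*}3\cdot2^{-j}\rho=4\cdot2^{-j^*}\rho\le8R(\lambda).$$

For (c), we have $Ew^2\le2M_3^2$, so (4) holds with $\mu=0$ and $\tau=M_3\sqrt{2/t}$. Integrating the tail bound gives
$$E\exp\{(|w|-\tau)_+/(2M_3)\}\le1+e^{-\sqrt{2/t}}\le1+t.$$
Thus $P\{\mathcal E(w)>4M_3t\}\le e^{-nt}\le\delta$. Since $t\le\sqrt t$ and $4(60\sqrt2+4)<356$, Theorem 4 applies. ∎

## Appendix B.

This appendix proves Proposition 6. From here on the cone plays no role, and $c,C$ denote positive constants that may change from line to line. We use three facts about log-concavity.

**(L1)** Products, marginals and convolutions of log-concave functions are log-concave.

**(L2)** A real log-concave variable $V$ with standard deviation $\sigma$ has density at most $1/\sigma$ and satisfies $P(V\le EV)\ge1/e$. Consequently $P(V\le EV-\sigma/6)\ge1/5$.

**(L3)** A log-concave density on $\mathbb R$ or $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c|y|}$, with universal constants.

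For (L1) and (L2) see Lovász and Vempala (2007), Section 5. For (L3) see Kim and Samworth (2016).

Define
$$B(x,y)=(1-x-y)_+-(1-x)_++y\,I(x<1).$$
This function is nonnegative, and it equals $|1-x-y|$ when $1-x$ and $1-x-y$ have opposite signs. If $Z$ has a density, then $L$ is differentiable. At any minimizer $\beta^*$ we then have
$$E\{\omega Z\,I(Z^T\beta^*<1)\}=0,\qquad L(\beta^*+h)-L(\beta^*)=E\{\omega B(Z^T\beta^*,Z^Th)\}.\tag{9}$$

**Lemma B.1:** *Let $K\ge1$. Let $f_1$ be a log-concave density on $\mathbb R^p$ whose mean has norm at most $K$ and whose covariance has eigenvalues in $[1/K,K]$. Let $f\le f_1$ be a log-concave function. Suppose $\|\beta\|_2\le K$, and that $\{z^T\beta>1\}$ and $\{z^T\beta<1\}$ each have $f$-mass at least $1/K$. Then there is $c_K>0$, depending only on $K$, such that $\|\beta\|_2\ge c_K$ and*
$$\int B(z^T\beta,z^Th)f(z)\,dz\ge c_K\|h\|_2^2\qquad\text{for }\|h\|_2\le c_K.$$

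**Proof:** Constants depend only on $K$. Put $a=\|\beta\|_2$. Then $1/K\le\int(z^T\beta)^2f_1\le(K+K^2)a^2$, so $a\in[c,K]$.

Choose orthonormal coordinates $(y_1,y_2)$ on a plane containing $\beta$ and $h$, with $\beta=(a,0)$ and $h=(h_1,h_2)$. The marginal $\tilde f$ of $f$ on this plane is log-concave. By (L3), applied to the standardized marginal of $f_1$, we have $\tilde f(y)\le Ce^{-c|y|}$.

Choose $\eta>0$ with $\int\min(\eta,Ce^{-c|y|})\,dy\le1/(2K)$. The set $\mathcal K=\{\tilde f\ge\eta\}$ is convex and lies in a disc of radius $C$ about the origin. Its parts on the two sides of the line $y_1=1/a$ each have mass at least $1/(2K)$, and hence area at least $c$.

The inradius of a planar convex set is at least its area divided by its perimeter. So each part contains a disc of radius $c$. By convexity, $\mathcal K$ contains a disc of the same radius centered on the line. It therefore contains a square
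$$|y_1-1/a|\le\sigma,\quad|y_2-y_0|\le\sigma,\qquad\text{with }\sigma\ge c,\ |y_0|\le C.$$

Fix $y_2$ in this range. The function $y_1\mapsto1-(a+h_1)y_1-h_2y_2$ vanishes at $1/a-(h_1/a+h_2y_2)/(a+h_1)$. If $\|h\|_2$ is below a small constant, then $a+h_1\in[a/2,2a]$ and this zero is within $\sigma$ of $1/a$. The integral of $B$ over $y_1$ between $1/a$ and the zero equals $(h_1/a+h_2y_2)^2/\{2(a+h_1)\}$. Integrating over $y_2$ gives
$$\int Bf\ge\frac{\eta\sigma}{2a}\Big\{(h_1/a+h_2y_0)^2+\frac{\sigma^2h_2^2}3\Big\}\ge c\|h\|_2^2 .$$
∎

**Proof of Proposition 6:** Constants depend only on $K$. The vector $Z$ is symmetric and has a log-concave density $f_1$ with covariance $2\operatorname{Cov}(X)$. Put $f=e^{-\varphi}f_1$. By Markov's inequality for $\varphi(Z)$, a set of $f_1$-mass at least $\eta$ has $f$-mass at least $\frac\eta2e^{-2K/\eta}$.

Combined with (L2), this gives $L(\beta)\ge cG\|\beta\|_2$. Since $L(0)=G$, a minimizer $\beta^*$ exists and $\|\beta^*\|_2\le C$.

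Exchanging the two patients shows that $E(\omega Z)=\operatorname{Cov}(X,w)=\operatorname{Cov}(X,D(X))$. Let $u$ be the unit vector in this direction. By (9), Hölder's inequality and (L3),
$$1/K\le E\{\Omega(Z)\,u^TZ\,I(Z^T\beta^*>1)\}\le C\,P(Z^T\beta^*>1)^{1/4}.$$
By symmetry, $P(Z^T\beta^*<1)\ge1/2$. Both half-spaces therefore have $f$-mass at least $c$.

Lemma B.1, with a larger $K$, and (9) now give (3). Uniqueness follows from (3) and convexity. ∎

## Appendix C.

This appendix proves the lower bounds. All constants are universal.

For $|\theta|\le1/2$ let $\phi_\theta(x)=\frac34(1-x^2)(1+\theta x)$ on $[-1,1]$. This is a continuous log-concave density with mean $\theta/5$ and variance in $[0.19,0.2]$. Also $\mathrm{KL}(\phi_\theta\|\phi_0)\le\chi^2(\phi_\theta\|\phi_0)=\theta^2/5$.

Given $F$ and a map $\theta:\mathbb R\to[-\frac12,\frac12]^p$, define a trial as follows. Draw $w\sim F$. Given $w$, draw the coordinates of $X$ independently from the densities $\phi_{\theta_j(w)}$. Draw $A$ by an independent fair coin, and set $Y^*(1)=w/2$ and $Y^*(0)=-w/2$. With $\pi=1/2$ and $\nu=0$, the SCAL weight equals $w$.

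Let $Q$ be the law of a pair of patients reweighted by $\omega/G$, so that $L(\beta)=G\,E_Q(1-Z^T\beta)_+$. Write $P^\circ$ and $E^\circ$ for conditioning on $(w_1,w_2)$, which the reweighting does not affect. Under $P^\circ$, the coordinates of $Z$ are independent and log-concave, with variances in $[0.38,0.4]$. Their mean vector is
$$m=\{\theta(w_1)-\theta(w_2)\}/5 .$$
Put $\eta_0=200^{-2}$.

**Lemma C.1:** *Suppose $E\|\theta(w)\|_2^2\le1$ and $Q(\|m\|_2>1/20)\le\eta_0/4$. Suppose also that some vector $u$ satisfies $E_Qu^TZ\ge1/200$ and $E_Q(u^TZ)^2\le1$. Then $I/6\preceq\operatorname{Cov}(X)\preceq I/4$ and $L$ has a unique minimizer $\beta^*$. For a universal $c_0>0$, we have $\|\beta^*\|_2\ge c_0$, and (3) holds for all $\|h\|_2\le c_0$ with $\kappa=c_0G$.*

**Proof:** The covariance bound follows from $\operatorname{Cov}(X)=E\operatorname{Cov}(X\mid w)+\operatorname{Cov}\{\theta(w)\}/25$.

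Under $P^\circ$, the standard deviation of $Z^T\beta$ is at least $0.6\|\beta\|_2$. By (L2),
$$P^\circ(Z^T\beta\le-\|\beta\|_2/20)\ge1/5\qquad\text{whenever }|m^T\beta|\le\|\beta\|_2/20.\tag{10}$$
Hence $L(\beta)\ge G\|\beta\|_2/200$. A minimizer $\beta^*$ therefore exists, and $\|\beta^*\|_2\le200$.

By (9) and the Cauchy–Schwarz inequality,
$$1/200\le E_Q\{u^TZ\,I(Z^T\beta^*>1)\}\le Q(Z^T\beta^*>1)^{1/2}.$$
So $P^\circ(Z^T\beta^*>1)\ge\eta_0/2$ with $Q$-probability at least $\eta_0/2$. With $Q$-probability at least $\eta_0/4$, this holds together with $\|m\|_2\le1/20$.

On that event, (10) shows that Lemma B.1 applies with $K=2/\eta_0$ and $f=f_1$ the conditional density of $Z$. Since $B\ge0$ elsewhere, (9) gives the remaining claims. ∎

**Proof of Theorem 7:**

*Step 1: construction.* Let $t=\log(ep/q)/n$ and $\Gamma=\Gamma_F(t)$. Let $\varsigma(w)=\operatorname{sgn}\tilde w$, and let $g(w)$ be $\tilde w/\tau_F(t)$ clipped to $[-1,1]$. Then $Eg^2\le\min(1,t)$ and $E(\tilde wg)=\Gamma$.

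If $f$ is bounded and nondecreasing with $f(\mu_F)=0$, then
$$E[\omega\{f(w_1)-f(w_2)\}]=\tfrac12E[(w_1-w_2)\{f(w_1)-f(w_2)\}]\ge\tfrac14E\{\tilde wf(w)\}.$$
Indeed, the product in the middle is nonnegative. It is at least $\tilde w_1f(w_1)$ when $w_2$ lies weakly on the other side of the median, which has conditional probability at least $1/2$. Writing $\varsigma_i=\varsigma(w_i)$ and $g_i=g(w_i)$, we obtain
$$E_Q(\varsigma_1-\varsigma_2)\ge\tfrac14,\qquad E_Q(g_1-g_2)\ge\frac{\Gamma}{4G}.\tag{11}$$

Let $s=\min(\lfloor q/2\rfloor,\lfloor p/257\rfloor)\ge q/514$ and $J=\lfloor p/s\rfloor-1\ge256$. Fix a set $S_0$ of $s$ coordinates, and $s$ further disjoint blocks of $J$ coordinates each. Let $S$ contain one coordinate from each block. Define the law $P_S$ by
$$\theta_j(w)=\begin{cases}\varsigma(w)/(10\sqrt s)-\epsilon g(w),&j\in S_0,\\ \epsilon g(w),&j\in S,\\0,&\text{otherwise,}\end{cases}$$
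where $0<\epsilon\le1/4$. The term $-\epsilon g$ on $S_0$ keeps the patients with extreme weights on the sloped side of the hinge. This is what Step 3 uses.

Let $u_0$ and $u_S$ be the indicator vectors of $S_0$ and $S$, divided by $\sqrt s$. Then
$$m=(\alpha-d)u_0+d\,u_S,\qquad\alpha=\frac{\varsigma_1-\varsigma_2}{50},\qquad d=\frac{\epsilon\sqrt s\,(g_1-g_2)}5 .$$
Under $Q$ we have $w_1>w_2$, so $0\le\alpha\le1/25$ and $d\ge0$. By (11), $E_Q\alpha\ge1/200$.

Put $\bar d=E_Qd$ and $d_0=\eta_0/200$. Take the largest $\epsilon\le1/4$ for which $\bar d\le d_0$. By (11),
$$\bar d\ge\min\Big\{d_0,\frac{\sqrt s\,\Gamma}{80G}\Big\}\ge c\min\{1,\Psi_n(F,q)\}.\tag{12}$$

*Step 2: $P_S$ belongs to $\mathcal P(F,q)$.* We check the hypotheses of Lemma C.1.

By (11), $\epsilon\sqrt s\le20d_0G/\Gamma$. With (2) this gives $s\epsilon^2Eg^2\le1600d_0^2$. Hence $E\|\theta(w)\|_2^2\le0.02+3s\epsilon^2Eg^2\le1$.

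If $d\le1/50$ then $\|m\|_2\le1/20$. Moreover $Q(d>1/50)\le50d_0=\eta_0/4$.

For $u=u_0+u_S$ we have $E^\circ u^TZ=\alpha$ and $E^\circ(u^TZ)^2\le0.8+\alpha^2\le1$.

So the lemma applies. The risk is invariant under permutations within $S_0$, permutations within $S$, and sign changes of the other coordinates. By uniqueness its minimizer has the form
$$\beta_S^*=a\,u_0+b\,u_S,\qquad a^2+b^2\ge c_0^2,$$
where $(a,b)$ does not depend on $S$. This vector has at most $2s\le q$ nonzero entries.

*Step 3: $|b|\ge c\bar d$.* If $|b|>|a|/2$, then $|b|\ge c_0/\sqrt5$ and the claim holds. Assume therefore that $|b|\le|a|/2$, so that $|a|\ge c_0/2$.

The inequality $L(\beta_S^*)\le L(0)$ implies
$$0\le E_QZ^T\beta_S^*=a(E_Q\alpha-\bar d)+b\bar d.$$
If $a<0$, the right side is at most $-|a|(E_Q\alpha-3\bar d/2)<0$. So $a\ge c_0/2$.

Let $V=u_0^TZ$ and $U=u_S^TZ$. Under $P^\circ$ they are independent, with means $\alpha-d\le1/25$ and $d$. By (L2), $P^\circ(V\le0)\ge1/5$. Hence $E_Q\{U\,I(aV<1)\}\ge\bar d/5$. On the other hand, (9) gives $E_Q\{U\,I(aV+bU<1)\}=0$. Subtracting, and writing $\zeta=|b|/a\le1/2$, we get
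$$\bar d/5\le E_Q\big\{|U|\,I(|V-1/a|\le\zeta|U|)\big\}.\tag{13}$$

By (L3) there is a constant $c'>0$ such that the conditional densities of $V$ and $U$ at $x$ are at most $Ce^{-c'|x+d|}$ and $Ce^{-c'|x-d|}$, respectively. If $|x-1/a|\le\zeta|U|$, then
$$x+d\ge d-|U|/2\ge d/2-|U-d|/2.$$
Integrating first over $V$ and then over $U$ gives
$$E^\circ\big\{|U|\,I(|V-1/a|\le\zeta|U|)\big\}\le C\zeta e^{-c'd/2}E^\circ\big(U^2e^{c'|U-d|/2}\big)\le C\zeta(1+d^2)e^{-c'd/2}\le C\zeta .$$
This bound is uniform in $d\ge0$. With (13) it gives $|b|=a\zeta\ge c\bar d$.

*Step 4: Fano's argument.* Let $P_\emptyset$ be the law with the same tilts on $S_0$ and no others. Since $p/q\le p/(2s)\le J$, we have $\log(ep/q)\le2\log J$. For samples of size $n$,
$$\mathrm{KL}(P_S^n\|P_\emptyset^n)\le ns\epsilon^2Eg^2/5\le(s\log J)/40 .$$

Given an estimator, let $H_S$ be the event $\|\tilde\beta-\beta_S^*\|_2<|b|/2$. If $S$ and $S'$ differ in $l$ blocks, then $\|\beta_S^*-\beta_{S'}^*\|_2^2=2b^2l/s$. So $H_S$ and $H_{S'}$ can occur together only if $l<s/2$. At most $2^sJ^{s/2}$ of the $J^s$ events can therefore occur at once.

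Let $x$ and $y$ be the averages over $S$ of $P_S^n(H_S)$ and $P_\emptyset^n(H_S)$. The count above gives $y\le(4/J)^{s/2}\le J^{-3s/8}$. Data processing and convexity of the divergence give
$$x\log(1/y)-\log2\le(s\log J)/40.$$
Since $\frac38s\log J\ge3\log2$, it follows that $x\le\frac1{15}+\frac13<\frac12$.

Hence some $S$ has $P_S^n(\|\tilde\beta-\beta_S^*\|_2\ge|b|/2)\ge1/2$. Step 3 and (12) complete the proof. ∎

**Proof of Proposition 8:** Fix $p$, let $n$ be large and put $\gamma=\sqrt{p/n}$. Let $F_1$ be uniform on $\{-1,1\}$. Let $F_2$ give mass $n^{-2}$ to the point $\gamma n^2$ and distribute the rest as $F_1$. Set $\theta_1(w)=\operatorname{sgn}(w)/10$, and for $j\ge2$ set
$$\theta_j(\pm1)=\pm\epsilon,\qquad\theta_j(\gamma n^2)=-1/2.$$
Call the resulting trials $P_1$ and $P_2$. Their samples are within total variation distance $1/n$.

In both trials $G\asymp1$. By (1), $\Gamma_{F_1}(t)\le2\sqrt t$. Also $\Gamma_{F_2}(t)\le4t/\Gamma_{F_2}(t)+\gamma$, so $\Gamma_{F_2}(t)\le2\sqrt t+\gamma$. Hence $\Psi_n(F_i,q_i)\le C\gamma$ for $i=1,2$.

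Let $e_1$ be the first coordinate vector and $V=e_1^TZ$. Under $P_2$, let $a$ minimize $L(ae_1)$. A minimizer exists by (10), and it can be chosen independently of $\epsilon$. For $j\ge2$, the $j$th partial derivative of $L$ at $ae_1$ is $-G/5$ times
$$E_Q\big[\{\theta_j(w_1)-\theta_j(w_2)\}P^\circ(aV<1)\big]=\epsilon(2\alpha_0-\alpha_++\alpha_-)-\tfrac12(\alpha_++\alpha_-).$$
Here $\alpha_0$ and $\alpha_\pm$ are the $Q$-probabilities that $aV<1$ and that $(w_1,w_2)$ equals $(1,-1)$ and $(\gamma n^2,\pm1)$, respectively. By (10), $\alpha_0\asymp1$ and $\alpha_\pm\asymp\gamma$. So these derivatives vanish for some $\epsilon\asymp\gamma$, which we now fix. Then $ae_1$ minimizes $L$ under $P_2$.

For large $n$, the pair $(1,-1)$ has $\|m\|_2\le1/20$ and $e_1^Tm=1/25$. The other pairs have $Q$-probability $O(\gamma)$, and $E\|\theta(w)\|_2^2\le1$. Lemma C.1 therefore applies to both trials with $u=e_1$. Thus $P_i\in\mathcal P(F_i,q_i)$ for $i=1,2$.

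Let $u'=(0,1,\dots,1)^T/\sqrt{p-1}$. By symmetry, the minimizer under $P_1$ is $a'e_1+bu'$, with $a'^2+b^2\ge c_0^2$. Under the corresponding $Q$, the variable $U=u'^TZ$ is independent of $V$ and has mean $d=2\epsilon\sqrt{p-1}/5\le1/20$.

Either $|b|\ge c_0/2$, or $|a'|\ge c_0/2$ and $a'V$ has density at most $C$. In the second case, (10) and (9) give
$$d/5\le E_Q\{U\,I(a'V<1)\}\le E_Q\{|U|\,I(|a'V-1|\le|b||U|)\}\le C|b|.$$
In both cases the two minimizers are at distance at least $|b|\ge c\sqrt p\,\gamma$.

No estimate is at distance less than $|b|/2$ from both minimizers. The two error probabilities therefore sum to at least $1-1/n\ge2/3$, and one of them is at least $1/3$. ∎
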